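\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.4in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\err}{\operatorname{err}}
\newcommand{\bp}{\beta_{POS}}
\newcommand{\bn}{\beta_{NEG}}

\title{Recovery from Biased Data in One Identity:\\ Why Does Equal Opportunity Work?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blum and Stangl showed that Empirical Risk Minimization (ERM) under the Equal Opportunity constraint recovers the Bayes Optimal Classifier from data in which one group is under-sampled and mislabeled, provided two inequalities hold. Their proof transforms a competing classifier in stages. A later proof by Sharma and Deshpande characterizes the constrained optimum by thresholds and then locates its Lagrange multiplier by cases.

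We prove the full theorem by one short computation. For classifiers satisfying Equal Opportunity, the biased error is a cost-sensitive error measured with \emph{true} labels on a suitable mixture of the two groups. This gives an exact formula for the excess biased error as a linear combination of two probabilities. Its coefficients are the two quantities that the theorem assumes to be positive.
\end{abstract}

\section{Introduction}

Training data can misrepresent a demographic group. Its members may be sampled too rarely, and its qualified members may be recorded as unqualified. A learner that minimizes error on such data can be inaccurate on the real population, however many samples it sees.

\citet{blum} found that a fairness constraint can undo this damage without any knowledge of its size. In their model, the most accurate classifier on the biased data among those satisfying Equal Opportunity \citep{hardt} is the Bayes Optimal Classifier $h^*$ of the true distribution. The result requires two expressions in the model parameters, which we call $c_1$ and $c_2$, to be positive.

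The existing proofs first determine what shape a constrained optimum must have, and then use the two inequalities to eliminate all candidates but $h^*$. We show that the first stage is unnecessary: every feasible classifier can be compared with $h^*$ directly.

\subsection{Summary of Results}

We prove that every classifier $h$ satisfying Equal Opportunity on the biased data obeys
\[
N\big(\err(h)-\err(h^*)\big)=c_1\,P_M(h=0,\,h^*=1)+c_2\,P_M(h=1,\,h^*=0).
\]
Here $\err$ is the biased error, $N>0$ is a normalizing constant, and $P_M$ is the true distribution with the two groups mixed in different proportions. When $c_1,c_2>0$, any disagreement with $h^*$ increases the error, which is the theorem of Blum and Stangl.

The proof is in Section~\ref{sec:proof}. It covers the whole parameter range and arbitrary feature distributions, has no cases, and invokes no outside result. The same computation shows that the two conditions are tight (Section~\ref{sec:tight}) and handles Massart noise (Section~\ref{sec:massart}).

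\subsection{Related Work}

The original proof \citep[Section 4.1]{blum} has four lemmas. The first checks that $h^*$ is feasible. The second modifies a competitor, without increasing its error, until it departs from $h^*$ in only one direction in each group. The third matches the departures across groups. The fourth optimizes over the two remaining one-parameter families, using a table of eight events. We keep the feasibility check and replace the rest by the identity above.

The closest work is that of \citet{sharma}, who give the only other proof we know of. They express the biased regression function as a linear fractional transformation of the true one and apply the threshold characterization of optimal fair classifiers \citep{menon,chzhen}. They then rule out the values of the optimal multiplier that would not yield $h^*$. The necessity of the conditions and the extension to Massart noise appear as their Theorems 6 and 5. Our argument needs none of these three steps. It does share their observation that the bias preserves the true positive rates of every classifier (their Corollary 3), which Blum and Stangl also use. We reprove this as Lemma~\ref{lem:eo}.

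Two further ideas come from earlier work. \citet{maity} observe, for subpopulation shift, that a fairness constraint absorbs the part of the bias orthogonal to it, and they relate this geometry to the constants of Blum and Stangl. Their criterion assumes that the bias leaves conditional risks unchanged, which excludes Labeling Bias, but our Lemma~\ref{lem:cost} follows the same principle. Links between fair and cost-sensitive classification are also well known \citep{agarwal,menon}, and our last step is the standard pointwise analysis of a cost-sensitive risk \citep{elkan}. Our contribution is the choice of the mixture $P_M$, which gives both groups the same costs, and the resulting identity.

\section{Model}

We use the most general model of \citet{blum}.

\subsection{True Label Generation}

An individual belongs to Group $A$ with probability $1-r$ and to Group $B$ with probability $r\in(0,1)$. The feature vector $x$ includes the group, so a classifier $h$, meaning a measurable map from features to $\{0,1\}$, may treat the groups differently. Let $P_A$ and $P_B$ be the laws of the features and true label $(x,y)$ within each group. The true distribution is $P=(1-r)P_A+rP_B$.

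Given $x$, the true label equals $h^*(x)$ with probability $1-\eta$ and $1-h^*(x)$ with probability $\eta\in[0,1/2)$. The classifier $h^*$ accepts the same fraction $p\in(0,1]$ of each group. Both groups therefore have the base rate
\[
q=P_A(y=1)=P_B(y=1)=p(1-\eta)+(1-p)\eta>0 .
\]

\subsection{Biased Training Data}

Examples from Group $A$ are always kept and correctly labeled. Examples from Group $B$ pass through two stages, whose coins are independent of $x$ given $y$.
\begin{enumerate}
\item \textbf{Under-Representation Bias.} The example is kept with probability $\bp\in(0,1]$ if $y=1$, and with probability $\bn\in(0,1]$ if $y=0$.
\item \textbf{Labeling Bias.} A kept example with $y=1$ is recorded as negative with probability $\nu\in[0,1)$. All other labels are recorded correctly.
\end{enumerate}
Write $\tilde y$ for the recorded label and $N>0$ for the probability that a draw from $P$ is kept. The \emph{biased distribution} $\tilde P$ is the law of $(x,\tilde y)$ given that the draw is kept. The \emph{biased error} of $h$ is $\err(h)=\tilde P(h(x)\neq\tilde y)$.

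\subsection{Fairness Intervention}

\begin{defn}
A classifier $h$ satisfies \textbf{Equal Opportunity} on the biased data if
\[
\tilde P(h(x)=1\mid \tilde y=1,\,x\in A)=\tilde P(h(x)=1\mid \tilde y=1,\,x\in B).
\]
We call such a classifier \emph{feasible}.
\end{defn}

The all-negative classifier $h^0$ and the all-positive classifier $h^1$ are always feasible. As in the original theorem, learning takes place in the infinite sample limit. Thus constrained ERM minimizes $\err$ over the feasible members of a hypothesis class containing $h^*$. It \emph{recovers} $h^*$ if $h^*$ is a minimizer and every minimizer equals $h^*$ almost surely under $P$.

\section{Recovery Behavior Across Bias Models}

This section explains the idea, and the proof does not depend on it. A feasible classifier accepts positives at the same rate in both groups. Hence only the \emph{total} weight that the objective gives to positives matters, and we may divide that weight between the groups as we please.

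\subsection{Under-Representation Bias or Labeling Bias Alone}

Suppose that the only bias is that Group $B$ positives are kept with probability $\beta$. Negatives then carry group weights $1-r$ and $r$, while positives carry $1-r$ and $r\beta$. Divide the total $a=1-r+r\beta$ in the ratio $(1-r):r$ instead. The learner now faces the true distribution, with cost $a$ for a false negative and cost $1$ for a false positive in either group. The constraint has spread a large distortion of one group thinly over the whole population.

Labeling Bias alone behaves the same way. Accepting a Group $B$ positive is rewarded with probability $1-\nu$ and penalized with probability $\nu$, so $1-2\nu$ takes the place of $\beta$.

\subsection{Both Biases Together}

In general the negatives carry weights $1-r$ and $r\bn$, with total $b$. Equal Opportunity gives us no freedom to move these. We therefore let \emph{the negatives determine the mixture}, and divide the total weight $a$ of the positives in the ratio $(1-r):r\bn$ to match. Both groups again face the same costs, now $a$ and $b$. Accepting a point is strictly better than rejecting it where $h^*=1$ if $(1-\eta)a>\eta b$, and strictly worse where $h^*=0$ if $(1-\eta)b>\eta a$. These are the two conditions of the theorem.

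\section{Main Results}

\begin{thm}[{\citealp[Theorem 4.1]{blum}}]\label{thm:main}
Let $r\in(0,1)$, $p\in(0,1]$, $\eta\in[0,1/2)$, $\bp,\bn\in(0,1]$ and $\nu\in[0,1)$. Suppose that both
\begin{align*}
c_1&=(1-r)(1-2\eta)+r\big((1-\eta)\bp(1-2\nu)-\eta\bn\big),\\
c_2&=(1-r)(1-2\eta)+r\big((1-\eta)\bn-\eta\bp(1-2\nu)\big)
\end{align*}
are positive. Then $h^*$ is feasible, and $\err(h)\ge\err(h^*)$ for every feasible $h$, with equality only if $P(h\neq h^*)=0$. Consequently, ERM constrained by Equal Opportunity recovers $h^*$.
\end{thm}

\subsection{Proof of Main Theorem}\label{sec:proof}

Define two costs and a probability distribution by
\[
a=1-r+r\bp(1-2\nu),\qquad b=1-r+r\bn,\qquad P_M=\frac{(1-r)P_A+r\bn P_B}{b},
\]
so that
\begin{equation}\label{eq:c}
c_1=(1-\eta)a-\eta b,\qquad c_2=(1-\eta)b-\eta a .
\end{equation}
For a classifier $h$ and $G\in\{A,B,M\}$, write
\[
T_G=P_G(h=1,\,y=1),\qquad F_G=P_G(h=1,\,y=0).
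\]

\begin{lem}\label{lem:eo}
A classifier is feasible if and only if $T_A=T_B$.
\end{lem}

\begin{proof}
Only examples with $y=1$ can be recorded as positive. Each is kept and so recorded with probability $1$ in Group $A$ and $\bp(1-\nu)>0$ in Group $B$, whatever its features. This factor cancels on conditioning, so the two biased true positive rates are $T_A/q$ and $T_B/q$.
\end{proof}

\begin{lem}\label{lem:cost}
If $h$ is feasible, then $N\big(\err(h)-\err(h^0)\big)=bF_M-aT_M$.
\end{lem}

\begin{proof}
Compared with rejecting everyone, accepting a kept example adds one mistake if $\tilde y=0$ and removes one if $\tilde y=1$. For a draw from Group $B$, the expected change is thus $\bn$ if $y=0$ and $\bp(\nu-(1-\nu))$ if $y=1$. Hence
\[
N\big(\err(h)-\err(h^0)\big)=(1-r)(F_A-T_A)+r\big(\bn F_B-\bp(1-2\nu)T_B\big).
\]
The $F$ terms sum to $bF_M$ by the definition of $P_M$. By Lemma~\ref{lem:eo}, $T_A$ and $T_B$ both equal their weighted average $T_M$, so the $T$ terms sum to $-aT_M$.
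\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The classifier $h^*$ has $T_A=T_B=p(1-\eta)$, so it is feasible. Under $P_M$, as within each group, $y=h^*(x)$ with probability $1-\eta$ given $x$. By \eqref{eq:c}, an accepted point therefore contributes $\eta b-(1-\eta)a=-c_1$ to $bF_M-aT_M$ if $h^*(x)=1$, and $(1-\eta)b-\eta a=c_2$ if $h^*(x)=0$. So for every feasible $h$, Lemma~\ref{lem:cost} reads
\begin{equation}\label{eq:zero}
N\big(\err(h)-\err(h^0)\big)=-c_1\,P_M(h=1,\,h^*=1)+c_2\,P_M(h=1,\,h^*=0).
\end{equation}
Subtracting the same equation for $h^*$ gives
\begin{equation}\label{eq:main}
\boxed{\;N\big(\err(h)-\err(h^*)\big)=c_1\,P_M(h=0,\,h^*=1)+c_2\,P_M(h=1,\,h^*=0).\;}
\end{equation}
Since $c_1,c_2>0$, the right side is nonnegative and vanishes only if $P_M(h\ne h^*)=0$. Both groups have positive weight in $P_M$, so in that case $P(h\neq h^*)=0$.
\end{proof}

\subsection{Verification That the Conditions Are Tight}\label{sec:tight}

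Equations \eqref{eq:zero} and \eqref{eq:main} hold whatever the signs of $c_1$ and $c_2$, so they also give the converse noted by Blum and Stangl and by Sharma and Deshpande. At most one condition can fail, because $\eta c_1+(1-\eta)c_2=(1-2\eta)b>0$.

If $c_1\le0$, both coefficients in \eqref{eq:zero} are nonnegative, so $h^0$ is an optimal feasible classifier. If $c_2\le 0$, both are nonpositive, so $h^1$ is optimal. By \eqref{eq:main},
\[
\err(h^0)-\err(h^*)=\frac{c_1\,p}{N},\qquad \err(h^1)-\err(h^*)=\frac{c_2\,(1-p)}{N}.
\]
For $p<1$, then, $h^*$ is the almost surely unique optimum among all feasible classifiers exactly when $c_1,c_2>0$. For $p=1$ the second term of \eqref{eq:main} vanishes, and the exact condition is $c_1>0$.

\section{Massart Noise Results}\label{sec:massart}

The same proof gives the extension of \citet{sharma} to noise that varies with $x$. We state the fairness of $h^*$ as an explicit hypothesis.

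\begin{thm}
Suppose that, given $x$, the true label differs from $h^*(x)$ with probability $\eta(x)\le\eta<1/2$. Suppose also that the groups have the same positive base rate and that $h^*$ has the same true positive rate under $P_A$ and $P_B$. If $c_1,c_2>0$, then the conclusion of Theorem~\ref{thm:main} holds.
\end{thm}

\begin{proof}
Lemmas~\ref{lem:eo} and~\ref{lem:cost} used no property of the true labels except the common positive base rate. They therefore still apply, and $h^*$ is feasible. Conditioning on $x$ as before, $N(\err(h)-\err(h^*))$ equals
\[
\mathbb E_{P_M}\Big[\big(a-\eta(x)(a+b)\big)\mathbf 1\{h=0,\,h^*=1\}+\big(b-\eta(x)(a+b)\big)\mathbf 1\{h=1,\,h^*=0\}\Big]
\]
for every feasible $h$. Since $a+b=(c_1+c_2)/(1-2\eta)>0$, the two weights are at least $c_1$ and $c_2$ respectively. Thus \eqref{eq:main} holds with $\ge$ in place of equality, and the conclusion follows as before.
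\end{proof}

\section{Conclusion}

Under Equal Opportunity, a bias against one group acts like a change in the group proportions together with a change in the misclassification costs shared by both groups. The first change has no effect on the optimal classifier. The second has none as long as the cost ratio $a/b$ lies strictly between $\eta/(1-\eta)$ and $(1-\eta)/\eta$, and this is what the two inequalities of Blum and Stangl say.

\begin{thebibliography}{8}

\bibitem[Agarwal et~al.(2018)]{agarwal}
A.~Agarwal, A.~Beygelzimer, M.~Dud\'ik, J.~Langford, and H.~Wallach.
A reductions approach to fair classification.
In \emph{ICML}, 2018. arXiv:1803.02453.

\bibitem[Blum and Stangl(2020)]{blum}
A.~Blum and K.~Stangl.
Recovering from biased data: Can fairness constraints improve accuracy?
In \emph{FORC}, LIPIcs 156, pages 3:1--3:20, 2020. Numbering follows arXiv:1912.01094.

\bibitem[Chzhen et~al.(2019)]{chzhen}
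E.~Chzhen, C.~Denis, M.~Hebiri, L.~Oneto, and M.~Pontil.
Leveraging labeled and unlabeled data for consistent fair binary classification.
In \emph{NeurIPS}, 2019.

\bibitem[Elkan(2001)]{elkan}
C.~Elkan.
The foundations of cost-sensitive learning.
In \emph{IJCAI}, 2001.

\bibitem[Hardt et~al.(2016)]{hardt}
M.~Hardt, E.~Price, and N.~Srebro.
Equality of opportunity in supervised learning.
In \emph{NeurIPS}, 2016. arXiv:1610.02413.

\bibitem[Maity et~al.(2021)]{maity}
S.~Maity, D.~Mukherjee, M.~Yurochkin, and Y.~Sun.
Does enforcing fairness mitigate biases caused by subpopulation shift?
In \emph{NeurIPS}, 2021. arXiv:2011.03173.

\bibitem[Menon and Williamson(2018)]{menon}
A.~K. Menon and R.~C. Williamson.
The cost of fairness in binary classification.
In \emph{FAT*}, PMLR 81, pages 107--118, 2018.

\bibitem[Sharma and Deshpande(2024)]{sharma}
M.~Sharma and A.~Deshpande.
How far can fairness constraints help recover from biased data?
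In \emph{ICML}, PMLR 235, pages 44515--44544, 2024. Numbering follows arXiv:2312.10396.

\end{thebibliography}

\end{document}
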